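# An asymmetry of polylogarithmic rank can destroy acceleration for large nonlinear systems of monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly monotone Lipschitz system with condition number κ can be solved in about √κ function evaluations when its Jacobian is symmetric. The same is true of an affine system whose matrix has a skew-symmetric part of polylogarithmic rank. We prove that this fails for nonlinear systems. For large κ and dimension at least κ⁹, every randomized method needs Ω(κ/log⁴κ) evaluations in the worst case to halve the distance to the solution, even if the skew-symmetric part of the Jacobian has rank O(log¹¹κ) at every point. The bound remains valid when each evaluation also returns all derivatives. If the skew-symmetric part is also bounded in norm, by at least a large constant times the monotonicity modulus, we determine the dimension-free complexity up to logarithmic factors. It is the same for this rank as for unrestricted rank.

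**Keywords:** Monotone Equations, Nonlinear Systems, Conjugate Gradient Method, Nearly Symmetric Jacobian, Lower Complexity Bounds.

## 1. Introduction

We consider the nonlinear system
$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$
where $F$ is continuously differentiable, $\mu$-strongly monotone and $L$-Lipschitz. Monotone systems describe equilibria of games and economies and the optimality conditions of convex programs. We write $x^*$ for the solution, $\kappa=L/\mu$ and $\ell=\log_2(2\kappa)$. We count the evaluations needed to halve the distance to $x^*$, with no restriction on $n$.

Large systems are often treated by combining the hyperplane projection of Solodov and Svaiter [1] with a direction borrowed from unconstrained minimization. Mahdi and Shiker [2] do this with a three-term version of the Liu–Storey formula [3]. Such borrowing is attractive because minimization can be accelerated. If $F$ is a gradient, then $O(\sqrt\kappa\,\ell)$ evaluations suffice [4]. For general $F$, the $O(\kappa)$ bound of the extragradient method [5] cannot be improved [6]. The two cases differ by the skew-symmetric part of the Jacobian,
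$$K(x)=\tfrac12\big(F'(x)-F'(x)^T\big).\tag{1.2}$$
The question behind this family of methods is therefore how far $F$ may be from a gradient before acceleration is lost.

For linear systems, rank is a good measure of this distance. Krylov methods handle symmetric matrices with low-rank perturbations efficiently [7, 8], and for $\operatorname{rank}K\le r$ they need $O((r+1)\sqrt\kappa\,\ell)$ evaluations. Low rank is also common in nonlinear problems. For example, $F=\nabla f+\sum_{i\le s}\varphi_i\nabla\psi_i$ has $\operatorname{rank}K(x)\le2s$ everywhere.

The closest nonlinear results do not cover this setting. Azizian et al. [9] obtain acceleration from the spectrum of $F'(x^*)$, but only locally. Chen and Wei [10] and Lee, Ryu and Yun [11] obtain global acceleration from a given splitting of $F$ into a gradient and a remainder. The standard lower bounds [6, 12] use affine maps whose skew-symmetric parts have large rank.

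We show that the linear theory has no global nonlinear counterpart. Suppose $\|K(x)\|\le\delta$, where $2^{28}\mu\le\delta\le L$, and let $n\ge\kappa^9$. Theorem 3.5 says that every method needs more than
$$2^{-18}\,\frac{\sqrt{L\delta}}{\mu\,\ell^4}\tag{1.3}$$
evaluations in the worst case, even when $\operatorname{rank}K(x)=O(\ell^{11})$ for all $x$. Up to logarithms, (1.3) is attainable with no assumption on the rank. For $\delta=L$, every linearization of our systems can be solved in $\sqrt\kappa\,\ell^{O(1)}$ matrix–vector products, while the systems themselves require $\kappa/\ell^{O(1)}$ evaluations.

The use of a randomly rotated chain with dead zones is standard [13–15], and so is lengthening it by quadratic subchains [15]. The new ingredient is a nonlinear switch that keeps the chain asymmetric in only a few places, chosen according to $x$, without destroying monotonicity.

Section 2 constructs the systems and Section 3 proves the lower bound. Section 4 compares it with upper bounds.

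## 2. Construction of the Hard Systems

A method discovers the coordinates of a chain one after another. To give a chain of length $N$ a condition number near $N$ rather than $N^2$, we add links at all dyadic distances. A symmetric long link would reveal its far end, so the links act in one direction only. This precaution is needed only for links that reach into the undiscovered part of the chain. The switch makes a link symmetric whenever its tension is small compared with the tensions to its right.

**2.1. The switch.** Fix $k\ge1$ and $\eta>0$, and put $\Omega=1+3k$ and $s_0=\Omega^{-5}/3$. Since $\log(1/s_0)>5\log\Omega$, there is a $C^\infty$ function $\omega$ on $[0,\infty)$ with
$$\omega=\Omega\ \text{ on }[0,s_0],\qquad \omega=1\ \text{ on }[1,\infty),\qquad 0\le-s\,\omega'(s)\le\omega(s)/5.\tag{2.1}$$
Let $\zeta$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[5/4,\infty)$. Define $g$ by $g''=\omega\zeta$, $g(0)=1$ and $g'(0)=0$. On $\mathbb R^2$ let
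$$J(a,b)=(b,-a),\qquad P(a,b)=(b,0),\qquad Q=\tfrac12I-\tfrac13J.$$
Then $2P-J$ is symmetric and $\|Q\|\le5/8$.

For $c=(c_1,\dots,c_\nu)\in(\mathbb R^2)^\nu$, put $t_{\nu+1}=\eta$ and, for $j=\nu,\dots,1$,
$$s_j=\frac{\|c_j\|}{t_{j+1}},\qquad t_j=t_{j+1}\,g(s_j),\qquad \Gamma_k(c)_j=(\omega(s_j)-1)\,Qc_j.\tag{2.2}$$
The map $\Gamma_k$ is $C^\infty$, because $t_j\ge\eta$ and, near $s=0$, $\omega$ is constant and $g(s)=1+\Omega s^2/2$.

**2.2. The hard systems.**

1. Given integers $m\ge6$ and $B\ge1$, set
$$N=2^m,\quad M=NB,\quad h=\frac1{64m^2B^2},\quad \gamma=\frac h{8mN},\quad \eta=\frac\gamma{16\sqrt M},\quad \rho=\frac{8\sqrt M}\gamma.$$

2. For $z\in\mathbb R^M$, put $y_0=1$, $y_i=z_i$ if $B$ divides $i$, and $y_i=\sqrt B\,z_i$ otherwise. Let
$$\phi(z)=\frac{(m+1)B}2\sum_{i=1}^M(y_{i-1}-y_i)^2 .$$

3. For $0\le l\le m$ and $1\le j\le N/2^l$, put $w_{l,j}=y_{(j-1)2^lB}-y_{j2^lB}$. For $l\ge1$, let $c^l(z)$ be the sequence of blocks $(w_{l-1,2j-1},w_{l-1,2j})$. It is affine in $z$, and we call its linear part $C_l$.

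4. With $k_l=m+1-l$ and $P$ acting blockwise, define
$$G(z)=\nabla\phi(z)+\sum_{l=1}^mC_l^T\big[\,2k_lP\,c^l(z)+\Gamma_{k_l}(c^l(z))\,\big].\tag{2.3}$$

5. Choose a $C^\infty$ function $\sigma:\mathbb R\to[-2,2]$ with $0\le\sigma'\le1$, $\sigma=0$ on $[-\eta,\eta]$, and $|\sigma(t)-t|\le2\eta$ on $[-1,1]$. Apply it coordinatewise. For $\xi\in\mathbb R^M$, let $Z(\xi)$ be the solution of
$$z=\sigma(\xi-hG(z)).\tag{2.4}$$

6. Choose a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le\rho$, $\chi(x)=0$ for $\|x\|\ge3\rho$, and $\|\nabla\chi\|\le1/\rho$. For a matrix $U\in\mathbb R^{n\times M}$ with orthonormal columns $u_i$, define
$$T_U(x)=\chi(x)\,UZ(U^Tx),\qquad F_U(x)=\tfrac L2\,(x-T_U(x)).\tag{2.5}$$

Let $z^*$ be the point at which all $y_i$ equal $1$. Then $G(z^*)=0$ and $N\le\|z^*\|^2\le2N$. The coordinates $i>M/2$ carry exactly half of $\|z^*\|^2$.

## 3. Global Lower Bound

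We use the following assumptions.

- B1. $F$ is $C^1$, and $\|F'(x)\|\le L$ and $\langle F'(x)v,v\rangle\ge\mu\|v\|^2$ for all $x,v$.
- B2. $\|K(x)\|\le\delta$ for all $x$.
- B3. $\operatorname{rank}K(x)\le r$ for all $x$.

A *local query* at $x$ returns any information that is determined by $F$ on an arbitrarily small neighborhood of $x$, such as $F(x)$ and all its derivatives. A method may be adaptive and randomized, and it may know all the parameters. Its arithmetic and memory are unrestricted. It starts at $0$ and returns a point $\hat x$. This model includes the projection method of [2], as well as Newton, quasi-Newton and Anderson methods.

**3.1. Lemma:** *The map $\Gamma=\Gamma_k$ has the following properties.*

*(a) $\langle\Gamma'(c)v,v\rangle\ge-\frac12\|v\|^2$ and $\|\Gamma'(c)\|\le4k$.*

*(b) If $c_i=0$ for all $i>j$, then $\|\Gamma(c)_j\|\le\eta$.*

*(c) The matrix $\Gamma'(c)+kJ-\frac{3k}2I$, with $J$ acting blockwise, has rank at most*
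$$72\,\Omega^9\log\Big(1+\frac3{2\eta}\sum_j\|c_j\|\Big).$$

**Proof:** By (2.1), $\omega(s)\le\omega(u)\le\omega(s)(s/u)^{1/5}$ for $0<u\le s$. In particular, $\omega(u)\le u^{-1/5}$ on $(0,1]$. Put
$$\beta(s)=\int_0^sug''(u)\,du=1-g(s)+sg'(s),\qquad \bar s=\min(s,1).$$
Integrating the bounds on $\omega$ gives
$$\tfrac12\omega(s)\bar s^2\le\beta(s)\le\tfrac59+\tfrac9{32}<1,\qquad 0\le g'(s)\le\tfrac32\omega(s)\bar s\le\tfrac32.\tag{3.1}$$

(a) Let a dot denote the derivative in the direction $v$. Write $\omega_j=\omega(s_j)$, $\beta_j=\beta(s_j)$ and $E=\sum_j\omega_j\|v_j\|^2$. If $c_j\ne0$, then
$$\dot t_j=(1-\beta_j)\dot t_{j+1}+g'(s_j)\,\langle c_j/\|c_j\|,v_j\rangle .$$
Convexity of the square and (3.1) yield
$$\dot t_j^2\le(1-\beta_j)\dot t_{j+1}^2+\frac{g'(s_j)^2}{\beta_j}\|v_j\|^2\le(1-\beta_j)\dot t_{j+1}^2+\tfrac92\omega_j\|v_j\|^2 .$$
The outer inequality also holds when $c_j=0$, since then $\dot t_j=\dot t_{j+1}$ and $\beta_j=0$. Summing over $j$ and using $\dot t_{\nu+1}=0$ gives $\sum_j\beta_j\dot t_{j+1}^2\le\frac92E$. Hence we have the Hardy-type inequality
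$$\sum_{j:\,s_j<1}\omega_js_j^2\,\dot t_{j+1}^2\le9E.\tag{3.2}$$

Now $\dot\Gamma_j=(\omega_j-1)Qv_j+d_j$, where $d_j=\omega'(s_j)\dot s_jQc_j$. This term vanishes unless $s_0<s_j<1$, and in that range (2.1) gives
$$\|d_j\|\le\tfrac18\omega_j\big(\|v_j\|+s_j|\dot t_{j+1}|\big).$$
By (3.2) and the triangle inequality, $\sum_j\|d_j\|^2/\omega_j\le\frac1{64}(\sqrt E+3\sqrt E)^2=E/4$. The Cauchy–Schwarz inequality now gives
$$\langle\dot\Gamma,v\rangle\ge\tfrac12(E-\|v\|^2)-\tfrac12E=-\tfrac12\|v\|^2 .$$
Also $\|\dot\Gamma\|\le\frac58(\Omega-1)\|v\|+\frac12\Omega\|v\|\le4k\|v\|$.

(b) Here $t_{j+1}=\eta$, so $\|\Gamma(c)_j\|\le(\omega_j-1)s_j\eta\le\eta$.

(c) If $s_j<s_0$, then $\Gamma_j=\frac{3k}2c_j-kJc_j$ near $c$, so the $j$th block row of the matrix is zero. Every other index satisfies
$$t_j/t_{j+1}\ge g(s_0)=1+\Omega^{-9}/18\ge\exp(\Omega^{-9}/36).$$
For all indices, $t_{j+1}\le t_j\le t_{j+1}+\frac32\|c_j\|$ by (3.1). So there are at most $36\Omega^9\log(t_1/\eta)$ nonzero block rows, where $t_1\le\eta+\frac32\sum_j\|c_j\|$. Each block row consists of two rows. □

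Next we check that the switches leave $G$ strongly monotone and almost preserve its chain structure.

**3.2. Lemma:** *The map $G$ has the following properties.*

*(a) $\langle G'(z)v,v\rangle\ge\|v\|^2/(8mN)$ and $\|G'(z)\|\le32m^2B^2$.*

*(b) The skew-symmetric part of $G'(z)$ has norm at most $24m^2$. For $z\in[-2,2]^M$, its rank is at most*
$$r_1=144\,m(4m)^9\log(1+5N/\eta).$$

*(c) If $i\ge2$ and $z_{i'}=0$ for all $i'\ge i-1$, then $|G_i(z)|\le2m\eta$.*

**Proof:** (a) Differentiate in the direction $v$, so that $\dot y_0=0$. Put
$$D=B\sum_i(\dot y_{i-1}-\dot y_i)^2,\qquad S_l=\sum_j\dot w_{l,j}^2 .$$
Then $S_0\le D$ by Cauchy–Schwarz, and $\|C_lv\|^2=S_{l-1}$. Since $w_{l,j}=w_{l-1,2j-1}+w_{l-1,2j}$, we also have $\langle2PC_lv,C_lv\rangle=S_l-S_{l-1}$. Lemma 3.1(a) and summation by parts give
$$\begin{aligned}\langle G'v,v\rangle&\ge(m+1)D+\sum_{l=1}^mk_l(S_l-S_{l-1})-\tfrac12\sum_{l=0}^{m-1}S_l\\&=(m+1)D-mS_0+\sum_{l=1}^mS_l-\tfrac12\sum_{l=0}^{m-1}S_l\ \ge\ \tfrac12\Big(D+\sum_{l=1}^mS_l\Big).\end{aligned}$$
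The binary expansion of $\lfloor i/B\rfloor$ splits $(0,i]$ into at most one dyadic interval of each level and a remainder shorter than $B$. Therefore
$$|\dot y_i|\le\sqrt D+\sum_{l=0}^m\sqrt{S_l}\le\sqrt{m+4}\,\Big(D+\sum_{l=1}^mS_l\Big)^{1/2}.$$
Since $\|v\|^2\le2N\max_i\dot y_i^2$ and $m+4\le2m$, the first claim follows.

We have $\|C_l\|^2\le4$, so the sum in (2.3) has a derivative of norm at most $\sum_l4\cdot6k_l\le24m^2$. Also $\|\nabla^2\phi\|\le4(m+1)B^2\le8m^2B^2$. This proves the second claim.

(b) The norm bound follows from the estimate just made, because $\nabla^2\phi$ is symmetric. Modulo symmetric matrices,
$$G'\equiv\sum_lC_l^T\big(\Gamma_{k_l}'+k_lJ-\tfrac{3k_l}2I\big)C_l .$$
On the cube, each level has at most $N/2$ blocks, each of norm at most $6$, and $1+3k_l\le4m$. Apply Lemma 3.1(c) to each level. Taking the skew-symmetric part at most doubles the rank.

(c) Clearly $\partial_i\phi(z)=0$. A block has the form $(y_a-y_b,\ y_b-y_e)$ with $a<b<e$. Its $P$-term is proportional to $y_b-y_e$ and acts only on coordinates $a$ and $b$. If $i\in\{a,b\}$, then $y_b=y_e=0$, so no $P$-term contributes to $G_i$.

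If $i\in\{a,b,e\}$, all later blocks of the same level vanish. By Lemma 3.1(b), the $\Gamma$-term of this block has norm at most $\eta$. At each level, $i$ can be the midpoint of one block or an endpoint of at most two. Each level therefore contributes at most $2\eta$. □

Equation (2.4) removes the small error in part (c). Let $\Pi_j$ denote the projection onto the first $j$ coordinates, and put $q=\lceil\log_2(8\sqrt M/\eta)\rceil$.

**3.3. Lemma:** *The map $Z$ is well defined and $C^\infty$, and it has the following properties.*

*(a) $\|Z'\|\le1-\gamma/2$. The skew-symmetric part of $Z'$ has norm at most $3/(8B^2)$ and rank at most $r_1$.*

*(b) If $j\ge0$ and $|\xi_i|<\eta/2$ for all $i>j$, then $Z(\xi)=\Pi_{j+q}Z(\Pi_{j+q}\xi)$.*

**Proof:** Since $h\|G'\|\le\frac12$, the right side of (2.4) is a $\frac12$-contraction in $z$. Thus $Z$ exists and takes values in $[-2,2]^M$. It is smooth by the implicit function theorem.

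(a) Let $\Delta$ be the diagonal matrix of the square roots of the derivatives $\sigma'$ in (2.4), so that $0\preceq\Delta\preceq I$. If $v=Z'u$, then $v=\Delta^2(u-hG'v)$. Hence $\langle u-hG'v,v\rangle\ge\|v\|^2$, and Lemma 3.2(a) gives $\langle u,v\rangle\ge(1+\gamma)\|v\|^2$. This proves the first claim.

Moreover, $Z'=\Delta W^{-1}\Delta$ with $W=I+h\Delta G'\Delta$, and $\|W^{-1}\|\le1$ by monotonicity. Thus
$$Z'-Z'^T=h\,\Delta W^{-1}\Delta\,(G'^T-G')\,\Delta W^{-T}\Delta ,$$
and Lemma 3.2(b) applies.

(b) Put $z^0=0$ and $z^{t+1}=\sigma(\xi-hG(z^t))$. Since $2mh\eta\le\eta/4$, Lemma 3.2(c) shows inductively that $z^t$ is supported on the first $j+t$ coordinates.

For $t\ge q-1$, contraction gives $\|z^t-z^{q-1}\|\le2^{1-q}\cdot2\sqrt M$. So for $i>j+q$,
$$h|G_i(z^t)|\le h|G_i(z^{q-1})|+2^{1-q}\sqrt M\le\eta/2,$$
and $z_i^{t+1}=0$. All iterates are therefore supported on the first $j+q$ coordinates.

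The same holds for the input $\Pi_{j+q}\xi$. By induction the two sequences coincide, and so do their limits. □

**3.4. Lemma:** *Every $F_U$ is $C^\infty$, $L$-Lipschitz and $(L\gamma/8)$-strongly monotone. The skew-symmetric part of its Jacobian has norm at most $L/B^2$ and rank at most $r_1+2$. Its zero satisfies $\|x^*-Uz^*\|\le1$.*

**Proof:** We have $T_U'=\chi\,UZ'U^T+UZ\,\nabla\chi^T$. The last matrix has rank at most one and norm at most $2\sqrt M/\rho=\gamma/4$. Hence $\|T_U'\|\le1-\gamma/4$, and the claims about the Jacobian follow from Lemma 3.3(a).

Since $G(z^*)=0$, the contraction estimate for (2.4) gives
$$\|Z(z^*)-z^*\|\le2\|\sigma(z^*)-z^*\|\le4\eta\sqrt M=\gamma/4 .$$
As $\chi(Uz^*)=1$, the contraction $T_U$ moves $Uz^*$ by at most $\gamma/4$. Its fixed point is therefore within distance $1$ of $Uz^*$. □

**3.5. Theorem:** *There is an absolute constant $C$ with the following property. Let $2^{28}\mu\le\delta\le L$, $n\ge\kappa^9$ and $r_0=\lceil C\ell^{11}\rceil$. Consider any randomized method that makes at most*
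$$T\le2^{-18}\,\frac{\sqrt{L\delta}}{\mu\,\ell^4}$$
*local queries. Then there is a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ satisfying B1–B3 with $r=r_0$ such that, with probability at least $9/10$,*
$$\|\hat x-x^*\|>\tfrac12\|x^*\| .$$

**Proof:** Let $B=\lceil\sqrt{L/\delta}\,\rceil$, so that $L/\delta\le B^2\le4L/\delta$. Let $m$ be the largest integer with $m^32^m\le2^{-14}\delta/\mu$. Then $6\le m\le\ell-1$ and
$$\frac{L\gamma}8=\frac L{2^{12}m^3NB^2}\ge\mu,\qquad M\ge2^{-15}\frac{\sqrt{L\delta}}{\mu\ell^3}.$$
In particular $M\le1/\gamma\le\kappa/8$. It follows that $q\le3\ell$, $\rho/\eta\le2\kappa^3$, $r_1=O(\ell^{11})$ and $Tq\le M/2$. By Lemma 3.4, every $F_U$ satisfies B1–B3 if $C$ is large enough.

Choose $U$ uniformly at random and fix the random choices of the method. The map
$$F^{(j)}(x)=\tfrac L2\big(x-\chi(x)\,U\Pi_jZ(\Pi_jU^Tx)\big)$$
depends only on $u_1,\dots,u_j$. Simulate the method by answering its $t$th query $x_t$ from $F^{(tq)}$, and call its output $x_{T+1}$. Then $x_t$ depends only on $u_1,\dots,u_{(t-1)q}$.

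Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-M$. If $\|x_t\|\le4\rho$ and $i>(t-1)q$, Chebyshev's inequality bounds the conditional probability of $|\langle u_i,x_t\rangle|\ge\eta/2$ by $64\rho^2/(\eta^2(n-M))$. There are at most $M^2$ pairs $(t,i)$, and $256\kappa^8/(n-M)<1/10$. So, with probability at least $9/10$, every $t\le T+1$ satisfies
$$\|x_t\|>4\rho\qquad\text{or}\qquad|\langle u_i,x_t\rangle|<\eta/2\ \text{ for all }i>(t-1)q.\tag{3.3}$$

Both conditions are open in $x_t$. By the choice of $\chi$ and Lemma 3.3(b), either one implies that $F^{(tq)}=F_U$ near $x_t$. On this event, the simulation is therefore the true run of the method on $F_U$.

Put $a=\|z^*\|\ge8$, so that $\|x^*\|\le a+1\le\rho$. If $\|\hat x\|>4\rho$, the conclusion is immediate. Otherwise, apply (3.3) to the coordinates $i>M/2$ and use Lemma 3.4:
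$$\|\hat x-x^*\|\ge\frac a{\sqrt2}-\frac{\eta\sqrt M}2-1\ge0.7a-1.01>\frac{a+1}2\ge\frac{\|x^*\|}2 .$$
Averaging over the random choices of the method yields a single $U$ for which this happens with probability at least $9/10$. □

Projection methods usually stop when the residual is small. For this criterion, $O(LR/\varepsilon)$ evaluations are known to suffice for all monotone $L$-Lipschitz maps with a zero within distance $R$ [16]. The next result shows that polylogarithmic rank saves at most logarithms.

**3.6. Corollary:** *Let $\kappa=LR/(4\varepsilon)\ge2^{28}$ and $n\ge\kappa^9$. Suppose a method achieves $\|F(\hat x)\|\le\varepsilon$ with probability at least $1/2$ for every smooth monotone $L$-Lipschitz map that satisfies B3 with $r=r_0$ and has a zero of norm at most $R$. Then it needs more than $2^{-18}\kappa/\ell^4$ local queries in the worst case.*

**Proof:** Take $\delta=L$ and $\mu=4\varepsilon/R$. Replace every $F_U(x)$ by $bF_U(x/b)$, where $b=R/(\|z^*\|+1)$. This preserves B1–B3 and gives $7R/9\le\|x^*\|\le R$. On the event in Theorem 3.5,
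$$\|F(\hat x)\|\ge\mu\|\hat x-x^*\|>7\mu R/18>\varepsilon .\qquad□$$

## 4. Comparison with Upper Bounds

The two bounds below adapt standard arguments. We include them to show that Theorem 3.5 is nearly sharp and that nonlinearity is essential to it.

The first bound runs Nesterov's method [4] inside the proximal point method [17].

**4.1. Proposition:** *Under B1 and B2 with $\mu\le\delta\le L$, a deterministic method halves the distance to $x^*$ using $O(\ell\sqrt{L\delta}/\mu)$ values of $F$.*

**Proof:** Put $\lambda=10\delta$, $\Lambda=L+\lambda$, $\theta=\sqrt{\lambda/(2\Lambda)}$ and $s=\theta^2/\lambda$. Given a center $p$, let $H(x)=F(x)+\lambda(x-p)$ and let $\bar p$ be its zero. Starting from $x=z=p$, iterate
$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-sH(y),\qquad z^+=(1-\theta)z+\theta y-\frac\theta\lambda H(y).$$

For the analysis, translate $\bar p$ to $0$ and put $f(x)=\int_0^1\langle H(tx),x\rangle\,dt$. Then $\frac\lambda2\|x\|^2\le f(x)\le\frac\Lambda2\|x\|^2$ and
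$$H(x)-\nabla f(x)=2\int_0^1tK(tx)x\,dt .$$
Write $d=H(y)$. Integrating along the segments from $y$ to $x^+$, $x$ and $0$, and using the skew-symmetry of $K$, we obtain
$$\begin{aligned}f(x^+)&\le f(y)-\tfrac{3s}4\|d\|^2+\delta s\|y\|\|d\|,\\ f(y)&\le f(x)+\langle d,y-x\rangle+\delta\|y\|\|x-y\|,\\ f(y)&\le\langle d,y\rangle-\tfrac\lambda2\|y\|^2 .\end{aligned}$$
Convexity of the square gives
$$\tfrac\lambda2\|z^+\|^2\le\tfrac\lambda2\big((1-\theta)\|z\|^2+\theta\|y\|^2\big)-\theta\langle d,(1-\theta)z+\theta y\rangle+\tfrac s2\|d\|^2 .$$

Add these four inequalities with weights $1$, $1-\theta$, $\theta$ and $1$. The inner products cancel. Maximizing over $\|d\|$, we find that $\Phi=f(x)+\frac\lambda2\|z\|^2$ satisfies
$$\Phi^+\le(1-\theta)\Phi+s\delta^2\|y\|^2+\delta\|y\|\|x-y\| .$$
Each of $x,y,z$ has norm at most $\sqrt{2\Phi/\lambda}$, and $\|x-y\|\le\theta\|x-z\|$. The last two terms thus sum to at most $(0.02\theta^2+0.4\theta)\Phi$, and $\Phi^+\le(1-\theta/2)\Phi$.

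Let $\alpha=\mu/(\lambda+\mu)$. After $O(\ell/\theta)$ steps we have $\|z-\bar p\|\le\frac\alpha4\|p-\bar p\|$. Strong monotonicity gives $\|\bar p-x^*\|\le(1-\alpha)\|p-x^*\|$. Hence $\|z-x^*\|\le(1-\alpha/2)\|p-x^*\|$. Take $z$ as the new center and repeat $O(\delta/\mu)$ times. □

The second bound concerns GMRES [18]. It uses the perturbation determinant, in the spirit of [8].

**4.2. Proposition:** *If $F(x)=Ax-b$ satisfies B1 and B3, then GMRES halves the distance to $x^*$ using $O((r+1)\sqrt\kappa\,\ell)$ values of $F$.*

**Proof:** We may assume that $\mu=1$ and $\kappa\ge2$. Write $A=S+K$, where $S$ is symmetric with spectrum in $[1,\kappa]$. For complex $\xi$, put $X(\xi)=(\xi I-S)^{-1}K$ and $d(\xi)=\det(I-X(\xi))$. Both $d$ and
$$d(\xi)(\xi I-A)^{-1}=\operatorname{adj}(I-X(\xi))\,(\xi I-S)^{-1}$$
are holomorphic off $[1,\kappa]$. Also $d(0)=\det(I+S^{-1/2}KS^{-1/2})\ge1$.

The ellipse $\mathcal E=\{|\xi-1|+|\xi-\kappa|=\kappa\}$ has length at most $\pi\kappa$. Its distance from $[1,\kappa]$ and from $0$ is at least $1/2$. At most $r$ singular values of $I-X$ exceed $1$. So on $\mathcal E$, both $|d|$ and $\|\operatorname{adj}(I-X)\|$ are at most $(1+2\kappa)^r$.

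Let $\Psi$ be the inverse Joukowski map of the exterior of $[1,\kappa]$, scaled so that $|\Psi|=1$ on $\mathcal E$. Then
$$\log|\Psi(0)|=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}-\operatorname{arccosh}\frac\kappa{\kappa-1}\ge\frac1{2\sqrt\kappa}.$$
Let $p$ be the polynomial part of $\Psi^td$ at infinity. It is a real polynomial of degree $t$. Cauchy's formula gives
$$p(A)=\frac1{2\pi i}\oint_{\mathcal E}\Psi(\xi)^td(\xi)(\xi I-A)^{-1}\,\mathrm d\xi,\qquad p(0)=\Psi(0)^td(0)+\frac1{2\pi i}\oint_{\mathcal E}\Psi(\xi)^td(\xi)\,\frac{\mathrm d\xi}\xi .$$
With $a=\kappa(1+2\kappa)^r$, we obtain $\|p(A)\|\le a$ and $|p(0)|\ge e^{t/(2\sqrt\kappa)}-a$. Hence GMRES reduces the residual by the factor $1/(2\kappa)$ within $O((r+1)\sqrt\kappa\,\ell)$ steps, which halves the distance to $x^*$. Each step uses one product $Av=F(v)-F(0)$. □

For a class of systems, let $\mathcal T$ be the least number of values of $F$ that suffices, in every dimension, to halve the distance to $x^*$ with probability at least $1/2$.

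**4.3. Corollary:** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(a) If $2^{28}\mu\le\delta\le L$ and $r_0\le r\le\infty$, then the class defined by B1–B3 satisfies*
$$c_1\ell^{-4}\,\frac{\sqrt{L\delta}}\mu\le\mathcal T\le c_2\,\ell\,\frac{\sqrt{L\delta}}\mu .$$

*(b) Let $2^{28}r_0\mu\le\delta\le L$. Consider the class defined by B1 and a pointwise bound $\delta$ on any one Schatten norm of $K(x)$, such as the Frobenius or trace norm. This class satisfies the same bounds with $\ell^{-10}$ in place of $\ell^{-4}$.*

**Proof:** Part (a) combines Theorem 3.5 and Proposition 4.1. For part (b), every Schatten norm lies between $\|K\|$ and $\|K\|\operatorname{rank}K$. Apply Proposition 4.1 with $\delta$ and Theorem 3.5 with $\delta/r_0$. □

## 5. Conclusions

For strongly monotone Lipschitz systems of unrestricted dimension, a skew-symmetric part of rank $O(\log^{11}\kappa)$ costs as much in the worst case, up to logarithms, as one of full rank. In particular, no conjugate gradient projection method, and no other method based on local queries, has a dimension-free bound $O(r^a\kappa^b)$ with $b<1$ under B1 and B3 alone. Affine systems have such a bound for every $b>1/2$. The difference arises because the range of $K(x)$ can move with $x$.

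The results are asymptotic, and we have not optimized the constants or the powers of the logarithm. They do not cover classes with a prescribed Lipschitz constant for the Jacobian. The optimal exponent of $\kappa$ for a fixed rank, such as $r=2$, is not settled here.
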